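\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\bm 1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Na}{N_{\mathrm{aware}}}
\newcommand{\Nb}{N_{\mathrm{blind}}}

\begin{document}

\title{How Much Must the Controller Know about the Attack?\\
Worst Case Data Rates for Stackelberg Set Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the information that a controller needs in a Stackelberg set game,
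where a defender selects a polytopic safe set and an attacker then selects a
set of additive attacks. The robust controlled invariance certificate of this
game gives the controller the attack set exactly. We replace that knowledge by
a message from a monitor, and ask how many bits preserve the certified margin
against a fraction $\gamma<1$ of the attack budget. Attack sets are assumed to
contain the origin. With $r$ control inputs, no information is needed up to
$\gamma=1/(r+1)$, and this threshold is sharp. Above it, let
$R=\log_2\frac{r}{(r+1)(1-\gamma)}$. In the worst case over linear plants, a
monitor that sees the state needs $rR+O(\log(r+1))$ bits, whatever the state
dimension and the number of attack channels. If $m$ channels share a linear
budget, a monitor that does not see the state needs $(m-1)R+O(\log m)$ bits in
the worst case. Both estimates are two sided, with absolute constants, and the
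lower bounds survive any redesign of the safe set.
\end{abstract}

\section{Introduction}

An invariant set certifies safety only if the controller has the information
used in the certificate \cite{Blanchini}. In the Stackelberg set game of
Athanasopoulos, Laverty, Provan and Zhu \cite{Source}, the defender commits to
a safe set, and the attacker spends a budget on shaping an attack set. Under
the robust information pattern the controller does not see the realised attack,
but it does know the selected set. It is remarked in \cite{Source} that
withholding this set may lower the margin. Since attackers do not announce
their choices, such knowledge must come from a monitor, for instance an
intrusion detector with finitely many alarm levels. We ask how much the monitor
has to say.

Data rates for invariance are usually measured on the channel that carries the
state \cite{Nair,Colonius,Tomar}. In our setting the controller has the state
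for free, which gives a zero error problem with side information in the sense
of \cite{Witsenhausen}. Sensor reports in Stackelberg games on attack graphs
are studied in \cite{QIF}. At one fixed state, choosing among finitely many
inputs is an instance of finite adaptability \cite{BC}. In that literature,
static decisions are analysed through the asymmetry of the uncertainty set
\cite{BGS}, Helly type arguments bound the number of policies \cite{Kurtz}, and
polynomially many static policies can lose a factor that is almost linear in
the number of constraints \cite{EHG}. Our geometric tools are related to
coverings by negative homothets \cite{RZ,JL} and to multiply union families of
integer vectors \cite{FST}.

Our contribution is a \emph{data rate theorem for the attacker's move}. The
upper bound for a monitor that sees the state follows from a convexity
observation and a classical covering argument. Most of the work concerns a
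monitor that does not, and whose single classification of the attack sets must
therefore serve every state. We show that its worst case is exactly a partition
problem on the simplex, and we solve that problem up to a polynomial factor.
The extremal results of \cite{FST} concern two special regimes and do not give
this rate. We are not aware of an earlier determination of either rate.

The result has three consequences. First, when attack sets contain the origin,
hiding them gains the attacker at most a factor $r+1$ in budget, where $r$
counts the defender's inputs. Second, the location of the monitor decides which
dimension is paid for: the number of inputs if it sees the state, and the
number of attack channels otherwise. Third, with many channels under a linear
budget, $R$ bits per channel from a monitor without state access preserve, in
the worst case, the fraction
\[
 1-\frac{r}{r+1}\,2^{-R}
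\]
of the budget.

\section{Preliminaries and setting}

\emph{Notation:} Inequalities, the maximum $\vee$, and the positive and
negative parts $z_+$, $z_-=(-z)_+$ are componentwise. We write
$[N]=\{1,\ldots,N\}$, $\one=(1,\ldots,1)$ and
$\Sigma_m=\{\alpha\in\R^m_+:\|\alpha\|_1=1\}$. Sums of sets are Minkowski sums.

As in \cite{Source}, the plant and the two templates are
\begin{gather}
 x^+=Ax+Bu+c+Ed+\delta,\qquad u\in U,\quad d\in D, \label{eq:system}\\
 S(b)=\{x:Cx\leq b\},\quad b\in\mathcal B,\qquad
 \Delta(\rho)=\{\delta:C_\Delta\delta\leq\rho\},\quad \rho\in\mathcal R.
 \nonumber
\end{gather}
The state constraint $S(b)\subseteq\mathcal X$ is included in $\mathcal B$. The
rows of $C$ have unit length in the dual of a fixed norm $\|\cdot\|$, and
$S_\varepsilon(b)=\{x:Cx\leq b-\varepsilon\one\}$.

\begin{assumption}\label{ass}
The sets $\mathcal B$, $\mathcal R$, $U$, $D$ and all admissible $S(b)$,
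$\Delta(\rho)$ are nonempty compact polytopes. Moreover $0\in\Delta(\rho)$,
that is $\rho\geq0$, for every $\rho\in\mathcal R$.
\end{assumption}

All games below satisfy this assumption. Its first part is taken from
\cite{Source}. The second says that the attacker may abstain, and it holds in
the example of that paper. Note that $\Delta(0)=\{0\}$ by compactness, and that
$\Delta(\gamma\rho)=\gamma\Delta(\rho)$ for $\gamma>0$.

The robust margin $\varepsilon_{\rm rci}(b,\rho)$ is the largest $\varepsilon$
for which every $x\in S(b)$ has an input $u\in U$ with
$x^+\in S_\varepsilon(b)$ for all $d\in D$ and $\delta\in\Delta(\rho)$. The
Stackelberg value
\[
 V^\star=\max_{b\in\mathcal B}\min_{\rho\in\mathcal R}
 \varepsilon_{\rm rci}(b,\rho)
\]
is attained at some $b^\star$ \cite{Source}.

\begin{definition}[Type of a game]
Let $r\geq1$ and $m\geq2$. A game has \emph{type} $(r,m)$ if $\rank B\leq r$
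and $\mathcal R\subseteq\conv\{0,\rho^1,\ldots,\rho^m\}$ for some
$\rho^1,\ldots,\rho^m\in\mathcal R$.
\end{definition}

If $m$ channels share a linear budget, then $\rho^i$ spends all of it on
channel $i$. Every game has a type, since the vertices of $\mathcal R$ can be
used. With $P=[\rho^1\ \cdots\ \rho^m]\geq0$, we have
$P\Sigma_m\subseteq\mathcal R$, and every $\rho\in\mathcal R$ satisfies
$\rho\leq P\alpha(\rho)$ for some $\alpha(\rho)\in\Sigma_m$.

\begin{definition}[Monitored certificates]\label{def:monitor}
An \emph{aware monitor} with $N$ messages is a map
$\psi:S(b)\times\mathcal R\to[N]$. It is \emph{blind} if it does not depend on
the state. A \emph{controller} is a map $\kappa:S(b)\times[N]\to U$. The triple
$(b,\psi,\kappa)$ \emph{certifies the margin $\varepsilon$ at level $\gamma$}
if $u=\kappa(x,\psi(x,\rho))$ gives $x^+\in S_\varepsilon(b)$ for all
$x\in S(b)$, $\rho\in\mathcal R$, $d\in D$ and $\delta\in\Delta(\gamma\rho)$.
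\end{definition}

Invariance of an arbitrary set $S$ at level $\gamma$ is defined in the same
way, with $S$ in place of both $S(b)$ and $S_\varepsilon(b)$.

\begin{definition}[Worst case message counts]
For $0<\gamma<1$, let $\Na(r,\gamma)$ be the least $N$ such that, in every game
with $\rank B\leq r$, some triple with $N$ messages certifies $V^\star$ at
level $\gamma$. Let $\Nb(r,m,\gamma)$ be the corresponding number for blind
monitors and games of type $(r,m)$.
\end{definition}

Throughout, we use the abbreviations
\begin{equation}\label{eq:parameters}
 k=r+1,\qquad M=\frac1\gamma,\qquad a=M-1,\qquad
 \lambda=\frac kr(1-\gamma).
\end{equation}
The conditions $\gamma>1/k$, $M<k$ and $\lambda<1$ are equivalent.

\section{Main result}

We first treat aware monitors. We then identify the blind problem with a
partition problem on the simplex, bound the partition number from below and
from above, and collect the estimates in Theorem~\ref{thm:main}.

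For $x\in S(b^\star)$ and $\rho\geq0$, the safe control actions form the set
\[
 K_x(\rho)=\{Bu:\ u\in U,\
 Ax+Bu+c+ED+\Delta(\rho)\subseteq S_{V^\star}(b^\star)\}.
\]
It is compact and convex, lies in the range of $B$, shrinks as $\rho$
increases, and is nonempty for $\rho\in\mathcal R$. Convexity of $U$ and of
$S_{V^\star}(b^\star)$ gives
\begin{equation}\label{eq:homothet}
 \gamma K_x(\rho)+(1-\gamma)K_x(0)\subseteq K_x(\gamma\rho)\subseteq K_x(0).
\end{equation}
Thus, giving up part of the budget leaves a set of safe actions whose relative
size is bounded below, uniformly in the attack set. We exploit this by the
covering argument of Rogers \cite{Rogers,RZ}, which we include for
completeness.

\begin{proposition}[Aware monitors]\label{prop:aware}
If $\rank B\leq r$ and $0<\gamma<1$, then $V^\star$ is certified at level
$\gamma$ with $b=b^\star$ and at most $23\,r\ln(r+1)\,\lambda^{-r}$ messages.
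\end{proposition}

\begin{proof}
Fix $x$, and put $K=K_x(0)$, $j=\dim K\leq r$ and $\theta=1-\gamma$. By
\eqref{eq:homothet}, it suffices to find a list of points of $K$ that meets
every translate of $\theta K$ contained in $K$. The monitor then names a point
of the list that lies in $K_x(\gamma\rho)$. The case $j=0$ is trivial.
Otherwise, work in the affine hull of $K$ with the centroid as origin, so that
$-K\subseteq jK$ by the Minkowski--Radon inequality.

Let $\eta=\theta/(j+1)^2$, and take a maximal family of disjoint translates
$g+\eta K\subseteq K$. It has at most $\eta^{-j}$ members. If
$h+\theta K\subseteq K$, then $h+\eta K\subseteq K$ meets a member $g+\eta K$.
Hence $g-h\in\eta(j+1)K$, and
\[
 g+\tfrac{j\theta}{j+1}K\subseteq h+\theta K .
\]
It is therefore enough to meet at most $(j+1)^{2j}\theta^{-j}$ subsets of $K$,
each of relative volume at least $\theta^j/e$. A sample of
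$\lceil2ej\ln(j+1)\theta^{-j}\rceil$ independent uniform points misses at most
$\theta^{-j}$ of them in expectation. Adding one point for each missed set, we
obtain a list of length at most $(2er\ln(r+1)+2)\theta^{-r}$. The claim follows
from $\theta^{-r}\leq e\lambda^{-r}$ and $2e^2+2e/\ln2<23$.
\end{proof}

The list, and hence the message, changes with $x$. A blind monitor must instead
group attack sets that have a common safe input at every state.

\begin{definition}[Compatible classes]
A set $\mathcal C\subseteq\Sigma_m$ is \emph{compatible} if
\[
 \|\alpha^1\vee\cdots\vee\alpha^k\|_1\leq M\qquad
 \text{for all }\alpha^1,\ldots,\alpha^k\in\mathcal C,
\]
with repetitions allowed. The least number of compatible sets that cover
$\Sigma_m$ is denoted by $\chi(r,m,\gamma)$.
\end{definition}

Subsets and closures of compatible sets are compatible.

\begin{proposition}[Compatible classes suffice]\label{prop:helly}
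In a game of type $(r,m)$, the margin $V^\star$ is certified at level $\gamma$
with $b=b^\star$ and a blind monitor with $\chi(r,m,\gamma)$ messages.
\end{proposition}

\begin{proof}
The monitor names a class containing $\alpha(\rho)$. Let
$\rho_1,\ldots,\rho_k$ produce the same message. The vector
$\gamma\bigvee_j\alpha(\rho_j)$ has sum at most one, so it is dominated by some
$\bar\alpha\in\Sigma_m$. Then $\gamma\rho_j\leq P\bar\alpha\in\mathcal R$ for
every $j$, and at every $x\in S(b^\star)$
\[
 \bigcap_{j=1}^kK_x(\gamma\rho_j)\supseteq K_x(P\bar\alpha)\neq\emptyset .
\]
These are compact convex sets in a space of dimension at most $r=k-1$. By
Helly's theorem, all sets $K_x(\gamma\rho)$ with the same message have a common
point. This point defines the controller.
\end{proof}

For the converse, we construct a plant whose state assigns the attack channels
to $k$ reserves, which the controller fills from a common supply.

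\begin{proposition}[A worst case plant]\label{prop:plant}
For every $(r,m)$ there is a game of this type, with $V^\star\geq0$, that has
the following property. If a monitor with $N$ messages and a controller keep
some nonempty set $S\subseteq\mathcal X$ invariant at level $\gamma$, then
$N\geq\chi(r,m,\gamma)$ provided that the monitor is blind or $m=k$.
\end{proposition}

\begin{proof}
The state is
$(y,v,\sigma,\tau)\in\R^m\times\R^k\times\R^{k\times m}\times\R^{k\times m}$.
Let
\[
 U=\{u\in\R^r_+:\one^\top u\leq1\},\qquad
 D=\Bigl\{d\in\R_+^{k\times m}:\sum_jd_{ji}\leq1\ \ \forall i\Bigr\},
\]
and consider the dynamics
\[
 y^+=\delta_y,\qquad v^+=(u,\,1-\one^\top u),\qquad
 \sigma^+=d,\qquad\tau^+=\sigma .
\]
The input thus selects any $v^+\in\Sigma_k$. The attacker chooses
$\alpha\geq0$ with $\|\alpha\|_1\leq1$. Its attack set is the box
$-\alpha\leq\delta_y\leq\alpha$, with all other components zero. The polytope
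$\mathcal X$ is defined by $\|y\|_\infty\leq1$, $v\in[0,1]^k$,
$\sigma,\tau\in D$ and
\begin{equation}\label{eq:reserve}
 \sum_{i=1}^m(|y_i|+\tau_{ji}-1)_+\leq v_j,\qquad j\in[k].
\end{equation}
We take any defender template that admits $S(b)=\mathcal X$.

A controller that knows $\alpha$ can choose $v^+\geq\sigma\alpha$, because
$\|\sigma\alpha\|_1\leq1$. Since $(s+s'-1)_+\leq ss'$ on $[0,1]^2$, the
successor satisfies \eqref{eq:reserve}. The other constraints are immediate, so
$V^\star\geq0$.

Now let $S$ be invariant at level $\gamma$. One step from any point of $S$
shows that $S$ contains a state with any prescribed $\sigma\in D$. Suppose that
the monitor is blind and that $\alpha^1,\ldots,\alpha^k\in\Sigma_m$ share a
message. For each $i$ choose $j(i)$ maximising $\alpha_i^j$, and take a state
of $S$ in which column $i$ of $\sigma$ is the unit vector $e_{j(i)}$. At this
state the controller uses the same $v^+$ for all $k$ allocations. The attack
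$\delta_y=\gamma\alpha^j$ and constraint $j$ of \eqref{eq:reserve} give
\[
 \gamma\sum_{i:\,j(i)=j}\alpha_i^j\leq v_j^+ .
\]
Summing over $j$ yields $\gamma\|\bigvee_j\alpha^j\|_1\leq1$. Each message
class is therefore compatible.

If $m=k$, take a state of $S$ with $\sigma=I$, and group the allocations by the
message sent at that state. By \eqref{eq:reserve}, all members of a group
satisfy $\gamma\alpha\leq v^+$ for a common $v^+\in\Sigma_k$. Each group is
again compatible.
\end{proof}

It remains to estimate $\chi$. For the lower bound we use a measure that also
charges the faces of the orthant. Let $\mu$ be the measure on $\R_+$ with a
unit atom at $0$ and density $e^s$ on $(0,\infty)$. Since $\mu([0,z])=e^z$,
\begin{equation}\label{eq:mu}
 \int e^{-k(s-z)_+}\,d\mu(s)=e^z+\frac{e^z}{k-1}=\frac kr\,e^z,
 \qquad z\geq0 .
\end{equation}
The next inequality tensorises in the same way as the Pr\'ekopa--Leindler
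inequality and Maurey's property $(\tau)$ \cite{Maurey}.

\begin{lemma}[A product inequality for componentwise maxima]\label{lem:product}
Let $f_1,\ldots,f_k:\R^m_+\to\R_+$ be bounded Borel functions with bounded
support. If
\[
 \prod_{j=1}^kf_j(\alpha^j)\leq e^{-k\|\alpha^1\vee\cdots\vee\alpha^k\|_1}
 \qquad\text{for all }\alpha^1,\ldots,\alpha^k\in\R^m_+,
\]
then $\prod_j\int f_j\,d\mu^{\otimes m}\leq(k/r)^{km}$.
\end{lemma}

\begin{proof}
Let $m=1$ and $\beta_j=\sup f_j$, which we may assume positive. The hypothesis
gives $\prod_j\beta_j=e^{-kz}$ for some $z\geq0$, and also
$f_j(s)\prod_{i\neq j}\beta_i\leq e^{-ks}$. Together with $f_j\leq\beta_j$,
this shows that
\[
 f_j(s)\leq\beta_je^{-k(s-z)_+}.
\]
By \eqref{eq:mu}, $\int f_j\,d\mu\leq(k/r)\beta_je^z$. The product of these
bounds is $(k/r)^k$.

For $m>1$, fix last coordinates $s_1,\ldots,s_k$, and let $\bar s$ be their
maximum. The functions $e^{\bar s}f_j(\cdot,s_j)$ satisfy the hypothesis in
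dimension $m-1$. By induction, the functions
$F_j(s)=(r/k)^{m-1}\int f_j(\cdot,s)\,d\mu^{\otimes(m-1)}$ satisfy
$\prod_jF_j(s_j)\leq e^{-k\bar s}$. The case $m=1$, applied to the $F_j$,
completes the proof.
\end{proof}

\begin{proposition}[Lower bound on the number of classes]\label{prop:lower}
For $0<\gamma<1$, we have $\chi(r,m,\gamma)\geq\lambda^{1-m}/(7\sqrt m)$.
\end{proposition}

\begin{proof}
Cover $\Sigma_m$ by $N$ closed compatible sets. For one such set $\mathcal C$
and $t>0$, apply Lemma~\ref{lem:product} with every $f_j$ equal to $e^{-Mt}$
times the indicator of the compact set
$\{s\alpha:0\leq s\leq t,\ \alpha\in\mathcal C\}$. The measure of this set is
then at most $(k/r)^me^{Mt}$. Summing over the cover gives
\begin{equation}\label{eq:F}
 F(t):=\mu^{\otimes m}\{\alpha:\|\alpha\|_1\leq t\}\leq N(k/r)^me^{Mt}.
\end{equation}

Let $X_1,\ldots,X_m$ be independent with law $(1-\gamma)e^{-Ms}\,d\mu(s)$. Thus
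$X_i$ is zero with probability $1-\gamma$, and is otherwise exponential with
rate $a$. (This is the capacity achieving input of the additive exponential
noise channel \cite{Verdu}.) Let $Y$ be an independent exponential variable
with rate $M$, and put $T=Y+\sum_iX_i$. By \eqref{eq:F}, the density of $T$ at
$t>0$ is
\[
 M(1-\gamma)^me^{-Mt}F(t)\leq MN\lambda^m .
\]
On the other hand,
\[
 \operatorname{Var}T=\frac{m\gamma(2-\gamma)+(1-\gamma)^2}{a^2}
 \leq\frac m{a^2}.
\]
A density bounded by $H$ has variance at least $1/(12H^2)$, the variance of a
uniform density of that height. Hence $MN\lambda^m\geq a/\sqrt{12m}$. The claim
follows from $a/M=1-\gamma\geq\lambda/2$ and $\sqrt{48}<7$.
\end{proof}

For the upper bound, we describe a class by a baseline $w\in\R^m_+$, which its
members may exceed at $k$ times the usual cost. Put
\[
 \phi(\alpha,w)=\|w\|_1+k\|(\alpha-w)_+\|_1 .
\]
Since $\bigvee_j\alpha^j\leq w+\sum_j(\alpha^j-w)_+$, we have
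\begin{equation}\label{eq:baseline}
 \|\alpha^1\vee\cdots\vee\alpha^k\|_1\leq\frac1k\sum_{j=1}^k\phi(\alpha^j,w).
\end{equation}
In particular, $\{\alpha\in\Sigma_m:\phi(\alpha,w)\leq M\}$ is compatible.

\begin{lemma}[A random baseline]\label{lem:random}
If $1/k<\gamma<1$, there is a random vector $w\in\R^m_+$ such that
\[
 \Pr\{\phi(\alpha,w)\leq M\}\geq\frac{(1-\lambda)\lambda^{m-1}}{8m}
 \qquad\text{for every }\alpha\in\Sigma_m .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:parameters} we have $0<a<r$, $a/\lambda=Mr/k$ and
$1-\lambda=(k-M)/(rM)$. Let $q$ be the probability measure on $\R_+$ with an
atom $a/r$ at zero and density $(1-a/r)ae^{-az}$ on $(0,\infty)$. Let
$\xi_1,\ldots,\xi_m$ be independent, with density
\[
 \frac{M(k-M)}k\,e^{-M\xi_+-(k-M)\xi_-},\qquad\xi\in\R .
\]
For $s\geq0$, the variable $(s+\xi_i)_+$ has the atom $(M/k)e^{-(k-M)s}$ at
zero, and density $\frac{M(k-M)}ke^{-M(z-s)-k(s-z)_+}$ at $z>0$. Its law
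therefore has density $\lambda^{-1}e^{Ms-z-k(s-z)_+}$ with respect to $q$.
Taking products, for $t>0$ and $\alpha\in\Sigma_m$,
\begin{equation}\label{eq:tilt}
 (t\alpha+\xi)_+\ \text{has density}\
 \lambda^{-m}e^{Mt-\phi(t\alpha,z)}\ \text{with respect to}\ q^{\otimes m}.
\end{equation}

Put $W=2m\,\Ex|\xi_1|$. Draw $Z$ from $q^{\otimes m}$, and then draw $t$
uniformly from $[\|Z\|_1-W,\|Z\|_1+W]$. Set $w=Z/t$ if $t>0$, and $w=0$
otherwise. This law does not depend on $\alpha$. By homogeneity of $\phi$,
\[
 \Pr\{\phi(\alpha,w)\leq M\}\geq\frac1{2W}\int_0^\infty
 q^{\otimes m}\bigl\{z:\phi(t\alpha,z)\leq Mt,\
 \bigl|\|z\|_1-t\bigr|\leq W\bigr\}\,dt .
\]
Define
\[
 G(t):=\phi\bigl(t\alpha,(t\alpha+\xi)_+\bigr)-Mt
 =\sum_{i=1}^m\bigl[(\xi_i)_++r\min\{(\xi_i)_-,t\alpha_i\}\bigr]-at .
\]
We have $\bigl|\|(t\alpha+\xi)_+\|_1-t\bigr|\leq\|\xi\|_1$. The change of
measure \eqref{eq:tilt} thus gives
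\begin{equation}\label{eq:success}
 \Pr\{\phi(\alpha,w)\leq M\}\geq\frac{\lambda^m}{2W}\,
 \Ex\Bigl[1_{\{\|\xi\|_1\leq W\}}
 \int_0^\infty e^{G(t)}1_{\{G(t)\leq0\}}\,dt\Bigr].
\end{equation}
For each $\xi$, the function $G$ is continuous, $G(0)\geq0$, and
$G(t)\to-\infty$. Moreover, $G(t)+at$ is nondecreasing. Beyond the last zero
$t_0$ of $G$ we therefore have $-a(t-t_0)\leq G(t)\leq0$, so the integral in
\eqref{eq:success} is at least $1/a$. By Markov's inequality,
$\|\xi\|_1\leq W$ with probability at least $1/2$. The right side of
\eqref{eq:success} is thus at least $\lambda^m/(8ma\,\Ex|\xi_1|)$. Finally,
\[
 \frac a\lambda\,\Ex|\xi_1|
 =\frac{Mr}k\Bigl(\frac{k-M}{kM}+\frac M{k(k-M)}\Bigr)
 =\frac{r(k-M)}{k^2}+\frac M{k^2(1-\lambda)}\leq\frac1{1-\lambda}.
 \qedhere
\]
\end{proof}

\begin{proposition}[Upper bound on the number of classes]\label{prop:upper}
If $1/k<\gamma<1$, then
$\chi(r,m,\gamma)\leq22\,m^3\ln(3m^2)\,\lambda^{1-m}$.
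\end{proposition}

\begin{proof}
Let $\lambda'=(1-1/m)\lambda$, and let $\gamma'\in(\gamma,1)$ and
$M'=1/\gamma'$ correspond to $\lambda'$ through \eqref{eq:parameters}. Then
$M-M'\geq\gamma'-\gamma\geq\lambda/(2m)$. Also $1-\lambda'\geq1/m$ and
$(\lambda')^{m-1}\geq\lambda^{m-1}/e$. Lemma~\ref{lem:random} at level
$\gamma'$ gives a random baseline for which each $\alpha\in\Sigma_m$ satisfies
$\phi(\alpha,w)\leq M'$ with probability at least
$p=\lambda^{m-1}/(8em^2)$. In that event we say that $w$ serves $\alpha$.

Let $L=\lceil2m^2/\lambda\rceil$. The grid $\Sigma_m\cap L^{-1}\mathbb Z^m$ has
at most $(L+1)^{m-1}\leq(3m^2/\lambda)^{m-1}$ points. Draw
$\lceil(m-1)\ln(3m^2)/p\rceil$ independent baselines. The expected number of
unserved grid points is at most $\lambda^{1-m}$. Each such point can be added
as its own baseline, since $\phi(g,g)=1$. Hence some list of at most
\[
 \bigl(8em^2(m-1)\ln(3m^2)+2\bigr)\lambda^{1-m}
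 \leq22\,m^3\ln(3m^2)\,\lambda^{1-m}
\]
baselines serves the whole grid.

For each $\alpha\in\Sigma_m$ there is a grid point $g$ with
$\alpha\leq g+\one/L$: round down, and add the remainder to one coordinate.
Assign $\alpha$ to a baseline serving $g$. By \eqref{eq:baseline}, the maximum
of any $k$ vectors assigned to one baseline has sum at most $M'+m/L\leq M$.
\end{proof}

The two estimates have the same exponential part. Combining them with the
control constructions gives the main result.

\begin{theorem}[Data rates of the set game]\label{thm:main}
Consider games satisfying Assumption~\ref{ass}. Let $r\geq1$, $m\geq2$,
$0<\gamma<1$ and $\lambda=(r+1)(1-\gamma)/r$. Then
$\Nb(r,m,\gamma)=\chi(r,m,\gamma)$. If $\gamma\leq1/(r+1)$, then
$\Na(r,\gamma)=\Nb(r,m,\gamma)=1$. If $\gamma>1/(r+1)$, then
$\Na(r,\gamma)\geq2$ and
\begin{align}
 \frac{\lambda^{-r}}{7\sqrt{r+1}}&\leq\Na(r,\gamma)
 \leq23\,r\ln(r+1)\,\lambda^{-r},\label{eq:aware}\\
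 \frac{\lambda^{1-m}}{7\sqrt m}&\leq\Nb(r,m,\gamma)
 \leq22\,m^3\ln(3m^2)\,\lambda^{1-m}.\label{eq:blind}
\end{align}
The upper bounds hold with the Stackelberg safe set $S(b^\star)$ unchanged. The
lower bounds hold in games with $V^\star\geq0$, even if the defender is only
required to keep some nonempty subset of $\mathcal X$ invariant.
\end{theorem}

\begin{proof}
Certifying a nonnegative margin implies invariance. Hence
Propositions~\ref{prop:helly} and \ref{prop:plant} give $\Nb=\chi$ and
$\Na(r,\gamma)\geq\chi(r,k,\gamma)$. If $\gamma\leq1/k$, then $\Sigma_m$ is
compatible for every $m$. As every game has a type, one message suffices. If
$\gamma>1/k$, the $k$ unit vectors show that $\Sigma_k$ is not compatible, so
$\Na\geq2$. Propositions~\ref{prop:aware}, \ref{prop:lower} and
\ref{prop:upper} give \eqref{eq:aware} and \eqref{eq:blind}. The last two
assertions are part of Propositions~\ref{prop:aware}, \ref{prop:helly} and
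\ref{prop:plant}.
\end{proof}

\begin{remark}[Scope of the lower bounds]
The plant of Proposition~\ref{prop:plant} has $O(rm)$ states, and
\eqref{eq:reserve} stands for exponentially many linear inequalities. We do not
determine the rates under a bound on the number of states or facets. The matrix
$A$ of this plant is nilpotent, so the need for information is not caused by
instability.
\end{remark}

\section{Rates, design, and computation}

\subsection{The budget preserved by a given rate}

Theorem~\ref{thm:main} can also be read with the number of bits prescribed.

\begin{corollary}[Budget against rate]
Fix $r\geq1$ and $R>0$, and let $\gamma_m$ be the supremum of the levels with
$\Nb(r,m,\gamma)\leq2^{Rm}$. Then
\[
 \lim_{m\to\infty}\gamma_m=1-\frac r{r+1}\,2^{-R}.
\]
\end{corollary}

\begin{proof}
The number $\Nb$ is nondecreasing in $\gamma$. For $\gamma>1/k$,
\eqref{eq:blind} shows that $m^{-1}\log_2\Nb\to\log_2(1/\lambda)$. This limit
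is continuous and strictly increasing in $\gamma$, and equals $R$ at the stated
level.
\end{proof}

\begin{remark}[Exact values for few inputs]\label{rem:small}
By \eqref{eq:homothet}, $\Na$ is at most the largest number of translates of
$-(1-\gamma)K$ needed to cover $\gamma K$, over compact convex sets $K$ of
dimension at most $r$. It is at least this number for $K=\Sigma_k$, because the
condition $\gamma\alpha\leq v^+$ in Proposition~\ref{prop:plant} means that
$\gamma\alpha\in v^+-(1-\gamma)\Sigma_k$. Hence
$\Na(1,\gamma)=\lceil\gamma/(1-\gamma)\rceil$. Every planar convex body is
covered by two homothets of ratio $-4/3$, and $4/3$ is optimal for triangles
\cite{JL}. With two inputs, one bit therefore raises the guaranteed level from
$1/3$ to exactly $3/7$.
\end{remark}

\begin{remark}[Memory and delayed states]
Definition~\ref{def:monitor} allows the attacker to reselect $\rho$ at every
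step. Against such an attacker, the lower bound in \eqref{eq:blind} also holds
for deterministic monitors and controllers with unlimited memory, even if the
monitor receives the state with a delay of one step. In
Proposition~\ref{prop:plant}, fix the initial state and let the initial
allocation be zero. The message at time one then depends only on the new
allocation, while the initial disturbance sets $\sigma$ freely. The proof
applies unchanged.
\end{remark}

\begin{remark}[Attack sets and attack realisations]
There is no analogue of \eqref{eq:aware} for messages about the realised
attack. For $x^+=u+\delta$ with $u,\delta\in[-1,1]$, a controller that sees
$\delta$ keeps $[-\eta,\eta]$ invariant. One input handles an interval of
attacks of length $2\eta$, so level $\gamma$ requires at least $\gamma/\eta$
messages. This is unbounded as $\eta\to0$, although $r=1$.
\end{remark}

\subsection{Safe set design for a given blind monitor}

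Once a blind monitor is fixed, the LP structure found in \cite{Source} is
retained. For each message $l$ in use, let $h^l$ have components
$h^l_i=\sup\{C_i\delta:\delta\in\Delta(\gamma\rho),\ \psi(\rho)=l\}$. Recall
that $\mathcal B$ is a finite union of polytopic validity regions
$\mathcal B_j$, on each of which $S(b)$ is the convex hull of points $x^j_s(b)$
that are affine in $b$.

\begin{proposition}[One LP per defender region]
The best margin that a given blind monitor can certify at level $\gamma$ is the
largest, over $j$, of the values
\begin{align*}
 \max_{b\in\mathcal B_j,\ \varepsilon,\ u_{s,l}\in U}\quad&\varepsilon\\
 \mathrm{s.t.}\quad&C\bigl(Ax_s^j(b)+Bu_{s,l}+c+Ed\bigr)+h^l
 \leq b-\varepsilon\one
 \quad\forall s,l,\ \forall d\in\operatorname{vert}D .
\end{align*}
\end{proposition}

\begin{proof}
Necessity follows by evaluating the controller at the points $x_s^j(b)$ and
taking the supremum over attacks in each row. For sufficiency, write $x$ as a
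convex combination of these points. On receiving $l$, apply the same
combination of the inputs $u_{s,l}$.
\end{proof}

The partition in Proposition~\ref{prop:upper} depends only on $(r,m,\gamma)$,
so one partition serves all plants of a given type. Its construction is
probabilistic, and we do not claim an efficient encoder.

\section{Numerical illustration: two inputs under additive attacks}

\subsection{Frequency regulation}

A particular plant may need far less than the worst case. The load frequency
model of \cite{Source} has $r=m=2$, $c=0$, $U=[-1,1]^2$, $D=[-1,1]$ and
\[
 A=\begin{bmatrix}0.8975&0.7529\\-0.1506&0.5361\end{bmatrix},\quad
 B=\begin{bmatrix}0.3123&1.4416\\0.5709&-0.1249\end{bmatrix},\quad
 E=\begin{bmatrix}-0.2403\\0.0208\end{bmatrix}.
\]
Its attacks satisfy $|\delta_1|+2|\delta_2|\leq0.6$. The reported value is
$V^\star=0.1597$, attained by the box $|x_1|\leq1$, $|x_2|\leq0.6247$ with
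redundant diagonal offsets $1.2$. On this box the deadbeat law
\[
 u=-B^{-1}Ax\approx-\begin{bmatrix}-0.122&1.006\\0.649&0.304\end{bmatrix}x
\]
satisfies $\|u\|_\infty<0.84$ and gives $x^+=Ed+\delta$. The margins on the
three pairs of facets are $0.1597$, $0.3039$ and about $0.62$. In this example,
the Stackelberg value is therefore attained at the full budget without any
message.

\subsection{Many attack channels}

We keep $r=2$, allow any plant, and take $m=100$. No message is needed up to
$\gamma=1/3$, and one bit from an aware monitor suffices up to $\gamma=3/7$ by
Remark~\ref{rem:small}. For higher levels, Theorem~\ref{thm:main} gives the
following bounds on the worst case number of bits $\lceil\log_2N\rceil$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\gamma$&aware, at most&blind, at least&blind, at most\\
\midrule
$0.5$&$7$&$35$&$69$\\
$0.9$&$12$&$265$&$299$\\
$0.99$&$18$&$594$&$628$\\
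\bottomrule
\end{tabular}
\end{center}
Twelve bits per step from a monitor that sees the current state preserve
$90\%$ of the budget in every two input game satisfying Assumption~\ref{ass}.
Without the state, the same guarantee costs about $2.74$ bits for each attack
channel.

\end{document}
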